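\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\renewcommand{\thesection}{\arabic{section}}
\allowdisplaybreaks

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bV}{\overline{V}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Securing a Linearly Growing Window of Recent Messages on a Slotted Multiple Access Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shah and Sharma showed that two users with positive secrecy rates can attain the Shannon capacity region of a slotted multiple access wiretap channel while a fixed number of recent messages stay secret. We consider $K$ users with independent uniform messages, and characterize the rates at which the messages of the last $\alpha k$ slots can be kept secret at every large time $k$, where $0<\alpha<1$. The characterization is multi-letter in general. At no further cost in rate, one causal code without a shared key hides each function of these and later messages whose length, for every user, is at most that of the window. Error and leakage are exponentially small in the slot length, over exponentially many slots. If the receiver is less noisy than the eavesdropper, we obtain the best $\alpha$ in single-letter form at every maximal point of the Shannon region. For nonempty windows of sublinear length, the region is the Shannon region restricted to the users who have some positive secrecy rate. We identify these users explicitly for real Gaussian channels with i.i.d.\ fading known at all terminals.
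\end{abstract}

The study of secrecy over noisy channels began with Wyner \cite{wyner} and with Csisz\'ar and K\"orner \cite{ck}. They determined how fast one sender can talk to a receiver (Bob) while an eavesdropper (Eve) learns almost nothing. For the multiple access wiretap channel (MAC-WT), achievable regions were given in \cite{ty} and, with strong secrecy, in \cite{ya}. Cooperative jamming appears in \cite{ty}. With structured codes it gives a positive secrecy rate, at high power, on fully connected two user Gaussian channels that are not degraded \cite{hy}. Xu, Wong and Caire \cite{xwc} give a strong secrecy region for $K$ users who send both confidential and open messages. There the protected part of the data is fixed when the code is built, and the open part has no protection.

Several works avoid the loss of rate by protecting only a limited amount of data at a time. Secure multiplex coding \cite{kyo}, \cite{hm} does so for one sender, who encodes a fixed number of messages in a single block. Entropic security \cite{rw}, \cite{ds} and maximal correlation secrecy \cite{le} protect arbitrary functions of a message of high entropy. They concern one sender who already shares a key with Bob.

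The work closest to ours is that of Shah and Sharma, where messages arrive slot by slot and old messages serve as keys. They reach the Shannon capacity region of a two user MAC with each slot secure in \cite{ss14}, and with the last $N_1+1$ slots jointly secure in \cite{ss}. The single user version is \cite{ss20}. The number $N_1$ is arbitrary but fixed. Their key buffers grow only in the wiretap coded part of a slot, and the share of this part tends to zero as the rates approach the boundary. The scheme also needs a wiretap code with a positive rate for each user.

In this paper we determine how much can be protected. For independent uniform messages and $0<\alpha<1$, Theorem \ref{main} gives a multi-letter characterization of the rates at which the last $\lfloor\alpha k\rfloor$ slots are secure at every large time $k$. Its main content is that, at these same rates, the protected data need not be specified at all. A single code hides each function of the messages from the start of the window onwards, provided the function is no longer than the window for each user. For example, let Eve see Bob's output through an erasure channel with erasure probability $e\in(0,1)$. Then the most recent fraction $e$ of all the traffic can be kept secret at rates arbitrarily close to any nonzero maximal point of the Shannon region, and no larger fraction can.

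Our code is a random tree code with a few dummy bits per slot. Each encoder acts as a randomness extractor, whose source is the history of the user and whose seed is the current dummy bits. Repeated extraction from one source with fresh short seeds is an idea of Nisan and Zuckerman \cite{nz}. Randomness is recycled across blocks for MAC resolvability in \cite{sc}. The difficulty here is that the users become dependent once we condition on the secret and on Eve's observations. We handle this by bounding Eve's likelihood ratios for all subsets of users, by induction on the subset.

The paper proceeds as follows. Section \ref{s:model} contains the model and recalls the result of \cite{ss}. Section \ref{s:main} proves the main theorem. Section \ref{s:shannon} specializes it to the Shannon capacity region, and Section \ref{s:fading} treats Gaussian and fading channels. We conclude in Section \ref{s:concl}. Four lemmas needed for the main theorem are proved in the Appendix.

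Logarithms are to base 2, a bar marks a block of channel symbols, and $W_{s:t}=(W_s,\ldots,W_t)$. For a set $S$ of users, $X_S$ or $W^{(S)}$ is the tuple of their variables, and $R(S)=\sum_{i\in S}R_i$. We omit the set when it contains all users. Total variation distance, with values in $[0,1]$, is written $\TV$. The random variable $P(U|E)$ is the conditional probability of the realized value of $U$ given $E$.

\section{Slotted Multiple Access Wiretap Channel}
\label{s:model}

The users form the set $\cK=\{1,\ldots,K\}$. The channel $p(y,z|x_1,\ldots,x_K)$ is memoryless, with output $y$ at Bob and $z$ at Eve. Its alphabets are finite until Section \ref{s:fading}. There is no feedback, shared key or common randomness. We write $\cC$ for the Shannon capacity region of the MAC to Bob. A slot consists of $n$ channel uses.

\begin{defn}
In a \emph{slotted code} of rates $R=(R_1,\ldots,R_K)$, user $i$ receives in slot $t$ a message $W_t^{(i)}$ of $m_i=\lfloor nR_i\rfloor$ bits. All messages are independent and uniform. The codeword $\bX_t^{(i)}$ is a function of $W_{1:t}^{(i)}$ and of the private randomness of user $i$. Bob estimates $W_t$ at the end of slot $t$ from $\bY_{1:t}$. The probability of any error in the first $k$ slots is $P_e(k)$.
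\end{defn}

\begin{defn}
Let $0\le N(k)\le k$ be integers. Rates $R$ are \emph{achievable with window $N$} if there are $k_0$ and slotted codes of rates $R$ such that, for each fixed $k\ge k_0$,
\begin{equation}
P_e(k)\to0,\qquad \frac1n I(W_{k-N(k)+1:k};\bZ_{1:k})\to0\qquad\text{as }n\to\infty. \label{weak}
\end{equation}
The closure of the set of these rates is $\cC[N]$. For $N(k)=\lfloor\alpha k\rfloor$ we write $\cC_\alpha$.
\end{defn}

These regions lie in $\cC$. They are closed under lowering a rate, since message bits can be replaced by private random bits. In this notation, \cite[Theorem 3.1]{ss} gives the following.

\begin{thm}[Shah and Sharma]\label{old}
Let $K=2$, and suppose that wiretap coding gives both users a positive secrecy rate. Then $\cC[N]=\cC$ for a window of any fixed length $N_1+1$.
\end{thm}

The hypothesis is implicit in \cite{ss}, where it is used in the first slot. The case $Z=Y$ shows that some hypothesis is needed. In \cite{ss} the leakage of each user is also bounded given the other user's codeword in slot $k$. Our guarantee will include this, and will apply to the following class of secrets.

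\begin{defn}\label{secret}
Consider $T$ slots, and let $k\le T$. A \emph{$(k,\alpha)$-secret} is a function $F$ of $W_{k-\lfloor\alpha k\rfloor+1:T}$ with this property: for each user $i$, once the messages of the other users are fixed, $F$ takes at most $2^{\lfloor\alpha k\rfloor m_i}$ values.
\end{defn}

The window $W_{k-\lfloor\alpha k\rfloor+1:k}$ is a $(k,\alpha)$-secret. So are the messages of any $\lfloor\alpha k\rfloor$ slots after slot $k-\lfloor\alpha k\rfloor$, and the users may choose different slots. So is any joint statistic of all the messages after that slot, if it has at most $\lfloor\alpha k\rfloor\min_i m_i$ bits.

\begin{defn}
A \emph{design} of length $b$ consists of finite random variables $Q,V_1,\ldots,V_K$ and input blocks $\bX_1,\ldots,\bX_K$ of length $b$, where the pairs $(V_i,\bX_i)$ are independent given $Q$. With $\bY,\bZ$ the resulting outputs, put
\begin{equation}
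f(S)=\frac1b I(V_S;\bY|V_{S^c},Q),\qquad g(S)=\frac1b I(V_S;\bZ|Q),\qquad S\subseteq\cK.
\end{equation}
\end{defn}

\section{Secrecy-Rate Region for a Growing Window}
\label{s:main}

We now show that the weak requirement (\ref{weak}) on a linear window costs exactly as much rate as strong secrecy for every secret in Definition \ref{secret}.

\begin{thm}\label{main}
Let $0<\alpha<1$ and $R\in[0,\infty)^K$. The following are equivalent.
\begin{enumerate}
\item[(a)] $R\in\cC_\alpha$.
\item[(b)] For every $\delta>0$ there is a design with
\begin{equation}
f(S)\ge R(S)-\delta,\qquad g(S)\le(1-\alpha)R(S)+\delta\qquad\text{for all }S\subseteq\cK. \label{cond}
\end{equation}
\item[(c)] For every $\eta\in(0,1)$ there are $\gamma>0$ and $k_0$ with the following property. For all large $n$ there is a slotted code of rates $(1-\eta)R$ such that, with $T=\lfloor2^{\gamma n}\rfloor$, we have $P_e(T)\le2^{-\gamma n}$ and
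\begin{equation}
I(F;\bZ_{1:t},\bX_t)\le2^{-\gamma n} \label{strong}
\end{equation}
for all $t\le T$, all $k_0\le k\le T$ and all $(k,\alpha)$-secrets $F$.
\end{enumerate}
In particular, (a) and (c) hold if some single-letter inputs $X_1,\ldots,X_K$, independent given a finite $Q$, satisfy
\begin{equation}
\frac{I(X_S;Z|Q)}{1-\alpha}\le R(S)\le I(X_S;Y|X_{S^c},Q)\qquad\text{for all }S\subseteq\cK. \label{single}
\end{equation}
\end{thm}

\begin{proof}
The window is a $(k,\alpha)$-secret, so (c) implies (a).

To see that (a) implies (b), it suffices to consider an achievable $R$, because (b) is a closed condition. Regard the first $k$ slots of a code as a design, with $b=kn$, $V_i=W_{1:k}^{(i)}$ and $Q$ constant. Fano's inequality gives $f(S)\ge R(S)-o(1)$. By (\ref{weak}),
\begin{equation*}
kn\,g(S)\le o(n)+H\big(W^{(S)}_{1:k-\lfloor\alpha k\rfloor}\big)\le o(n)+\big((1-\alpha)k+1\big)nR(S).
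\end{equation*}
Taking first $k$ and then $n$ large gives (\ref{cond}), with constant $Q$.

It remains to show that (b) implies (c). We may assume $R\ne0$. Put
\begin{equation*}
\sigma=\frac{\alpha\eta}{8}\min\{R_i:R_i>0\},
\end{equation*}
and fix a design that satisfies (\ref{cond}) with $\delta=\sigma$. Let $O$ be the set of users of rate zero, and replace $Q$ by $(Q,V_O)$. For $S$ disjoint from $O$, this leaves $f(S)$ unchanged, and the new $g(S)$ is at most the old $g(S\cup O)$. The users in $O$ will just draw their inputs at random given $Q$, so we regard them as part of the channel. Thus we may assume that every $R_i$ is positive.

\textit{Coding Scheme}: Set
\begin{equation*}
m_i=\lfloor n(1-\eta)R_i\rfloor,\qquad d_i=\lfloor n(1-\alpha/4)\eta R_i\rfloor,\qquad a_i=(1-\alpha+\alpha\eta/2)R_i.
\end{equation*}
For large $n$, every nonempty $S$ and every $i$, we have
\begin{equation}
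m(S)+d(S)\le n(f(S)-\sigma),\quad g(S)\le a(S)-\sigma,\quad (1-\alpha)m_i+d_i\ge n(a_i+\sigma). \label{slack}
\end{equation}

Divide a slot into $\lfloor n/b\rfloor$ blocks of length $b$, and send fixed symbols in any positions left over. Assign to the blocks a fixed sequence of values of $Q$ whose type tends to the law of $Q$. Given this sequence, let $\pi_i$ be the product law of the symbols $V_i$ in a slot, and let $\mathcal V_i$ be its support. Put $\pi_S=\prod_{i\in S}\pi_i$ and $\pi=\pi_\cK$. Choose an integer $c\ge1$, independent of $n$, such that $\pi(v)\ge2^{-cn}$ on the support of $\pi$. This support then has at most $2^{cn}$ elements.

In slot $t$, user $i$ draws a string $D_t^{(i)}$ of $d_i$ fresh uniform bits and sets $U_t^{(i)}=(W_t^{(i)},D_t^{(i)})$. It computes
\begin{equation}
\bV_t^{(i)}=\varphi_t^{(i)}\big(U_{1:t}^{(i)}\big)\in\mathcal V_i,
\end{equation}
and generates $\bX_t^{(i)}$ block by block from the conditional law in the design. Bob decodes $U_t$ using the codebooks selected by his estimates of $U_{1:t-1}$.

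Let $\mu$ be the law of Eve's output in one slot when $\bV\sim\pi$. All densities of Eve's outputs are taken with respect to $\mu$ and its powers. Let $p_S(z|v_S)$ be the output density when the users in $S$ use $v_S$ and the others draw from $\pi_{S^c}$. Since $\sum_v\pi(v)p_\cK(z|v)=1$, we have
\begin{equation}
p_\cK(z|v)\le2^{cn}. \label{bounded}
\end{equation}

By Lemma \ref{l:code}, there is $\beta\in(0,1]$ such that, for large $n$, $\epsilon=2^{-\beta n}$ and $T\le2^{\beta n}$, the maps $\varphi_t^{(i)}$ can be chosen with three properties.
\begin{enumerate}
\item[(P1)] $P_e(T)\le\epsilon$.
\item[(P2)] With probability at least $1-\epsilon$, we have $\log p_S(\bZ_t|\bV_t^{(S)})\le na(S)-1$ for all $t\le T$ and all nonempty $S$.
\item[(P3)] For every $i$, $t\le T$ and $B\subseteq\mathcal V_i$, fewer than $2^{cn}$ values $u$ of $(U_{1:t-1}^{(i)},W_t^{(i)})$ satisfy $\Pr\{\varphi_t^{(i)}(u,D_t^{(i)})\in B\}>\pi_i(B)+\epsilon$.
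\end{enumerate}
Take $\gamma=\beta/(K+3)$ and $T=\lfloor2^{\gamma n}\rfloor$, and fix such maps. None of these properties refers to a secret. We show that they imply (\ref{strong}) for every secret.

\textit{Leakage Analysis}: Put $\Lambda=3c+3$, and choose $k_0$ with $(1-\alpha)k_0\sigma\ge K\Lambda$. Let $F$ be a $(k,\alpha)$-secret with $k\ge k_0$, and put $j=k-\lfloor\alpha k\rfloor$, so that $j\sigma\ge K\Lambda$. For $t\le j$ the left side of (\ref{strong}) is zero, because $F$ depends only on later messages.

Write $U^{(S)}=U^{(S)}_{1:T}$, and define the log-likelihood ratios
\begin{equation}
L_S(t)=\log p\big(\bZ_{1:t}\,\big|\,F,U^{(S)}\big),\qquad L_S(0)=0.
\end{equation}
Let $t>j$, and fix a user $i$. By Lemma \ref{l:post}, except with probability $2\epsilon$,
\begin{equation}
\log P\big(U_{1:t-1}^{(i)}\big|F,\bZ_{1:t-1}\big)\le2n-(t-1)n(a_i+\sigma)+L_{\{i\}}(t-1)-L_\emptyset(t-1). \label{e1}
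\end{equation}
By Lemma \ref{l:lik}, except with probability $(11KT)^{K-1}\epsilon$,
\begin{equation*}
L_{\{i\}}(t-1)\le n\big((t-1)a_i+(K-1)\Lambda\big).
\end{equation*}
Also $L_\emptyset(t-1)\ge-n$ except with probability $2^{-n}\le\epsilon$, since $\mu$ is a probability measure. When all three bounds hold, the right side of (\ref{e1}) is at most
\begin{equation*}
n\big(3-(t-1)\sigma+(K-1)\Lambda\big)\le n(3-\Lambda)\le-(2c+1)n.
\end{equation*}
So each user's history is still hard to guess for an observer who holds both $F$ and Eve's past outputs. Lemma \ref{l:ext}, with $J=\cK$ and $E=(F,\bZ_{1:t-1})$, now gives
\begin{equation}
\TV\big(P_{F,\bZ_{1:t-1},\bV_t},\,P_{F,\bZ_{1:t-1}}\times\pi\big)\le6K(11KT)^{K-1}\epsilon. \label{step}
\end{equation}
By data processing, the same bound holds between $P_{F,\bZ_{1:t}}$ and $P_{F,\bZ_{1:t-1}}\times\mu$. Summing over the slots $j+1,\ldots,t$, we get
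\begin{equation*}
\TV\big(P_{F,\bZ_{1:t-1},\bV_t},\,P_F\times P_{\bZ_{1:j}}\times\mu^{t-1-j}\times\pi\big)\le(11KT)^K\epsilon.
\end{equation*}
The pair $(\bX_t,\bZ_t)$ is generated from $\bV_t$ with fresh randomness. Hence the joint law of $F$ and $(\bZ_{1:t},\bX_t)$ is within $\epsilon'=2(11KT)^K\epsilon$ of the product of its two marginals. The range of $F$ has at most $2^{Tm(\cK)}$ elements. The continuity bound for entropy, with $h_2$ the binary entropy, therefore gives for large $n$
\begin{equation*}
I(F;\bZ_{1:t},\bX_t)\le\epsilon'\,Tm(\cK)+h_2(\epsilon')=O(nT^{K+1}\epsilon)=O(n2^{-2\gamma n}).
\end{equation*}
The implied constant does not depend on $F$, $k$ or $t$. This proves (\ref{strong}).
\end{proof}

\begin{rem}[\textbf{Relation to earlier criteria}]
For constant $Q$, (\ref{single}) is the condition under which the block code of \cite{xwc}, without auxiliary messages, carries confidential rates $\alpha R$ and open rates $(1-\alpha)R$. By Theorem \ref{main}, the same condition lets a causal code leave the choice of the secret open. The bound (\ref{strong}) holds for each secret separately, and not for all of them jointly.

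If $\lfloor\alpha k\rfloor>N_1$, then $F=W_{k-N_1:k}$ is a $(k,\alpha)$-secret, and
\begin{equation*}
I\big(W^{(1)}_{k-N_1:k};\bZ_{1:k}\big|\bX_k^{(2)}\big)\le I(F;\bZ_{1:k},\bX_k).
\end{equation*}
So (\ref{strong}) contains the individual and collective window constraints of \cite{ss}. It says nothing about the first few slots. If every message must be protected, enlarge $k_0$ so that $\lfloor\alpha k_0\rfloor>N_1$, and fill the first $k_0$ slots with random bits. The messages of any $N_1+1$ later slots then form a $(k_0,\alpha)$-secret.
\end{rem}

\section{Discrete Memoryless MAC-WT at the Shannon Capacity Region}
\label{s:shannon}

We first replace the hypothesis of Theorem \ref{old} by an exact statement for every channel. Call user $i$ \emph{active} if $I(V_i;\bY)>I(V_i;\bZ)$ for some design in which $Q$ and all $V_l$, $l\ne i$, are constant. This says that user $i$ has a positive secrecy rate when the other users do nothing but help.

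\begin{thm}\label{zeroone}
Let $N(k)\ge1$ and $N(k)/k\to0$. Then
\begin{equation}
\cC[N]=\operatorname{cl}\bigcup_{0<\alpha<1}\cC_\alpha=\{R\in\cC:\ R_i=0\text{ for every user $i$ that is not active}\}. \label{zo}
\end{equation}
For each $R$ in this set there is $\kappa\in(0,1]$ such that $(1-\theta)R\in\cC_{\kappa\theta}$ for all $\theta\in(0,1)$.
\end{thm}

\begin{proof}
Clearly $\cC_\alpha\subseteq\cC[N]\subseteq\cC$. Let $R$ be achievable with window $N$, and let $R_i>0$. Fix $k\ge k_0$ and regard the first $k$ slots as a design with $V_i=W_k^{(i)}$. Then $I(V_i;\bY)\ge nR_i-o(n)$ and $I(V_i;\bZ)=o(n)$, so user $i$ is active. The last set in (\ref{zo}) is closed, and hence contains $\cC[N]$. It now suffices to prove the final assertion.

Let $R\ne0$ belong to the last set, and put $J=\{i:R_i>0\}$. For each $i\in J$, fix a design that shows $i$ to be active, with $y_i=f(\{i\})>z_i=g(\{i\})$. For any $\delta>0$, a good MAC block code with rates at most $R_i$, and with its messages as the $V_i$, is a design with $f(S)\ge R(S)-\delta$ and $g(S)\le R(S)$.

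Repeat these designs independently until they have a common length. Let $Q$ select the MAC code with probability $1-\theta$, and each other design with probability $\theta/|J|$. Put $R_i'=(1-\theta)R_i+\theta y_i/|J|$ for $i\in J$, and $R_i'=0$ otherwise. The combined design has $f(S)\ge R'(S)-\delta$ and
\begin{equation*}
g(S)\le R'(S)-\frac{\theta}{|J|}\sum_{i\in S\cap J}(y_i-z_i)\le(1-\kappa\theta)R'(S),\qquad \kappa=\min_{i\in J}\frac{y_i-z_i}{K\max(R_i,y_i)}.
\end{equation*}
By Theorem \ref{main}, $R'\in\cC_{\kappa\theta}$. Since $R'\ge(1-\theta)R$, the assertion follows.
\end{proof}

The fraction $\kappa\theta$ vanishes as the rates approach $R$. Condition (\ref{single}) can give a positive fraction on the boundary itself. We next show that this fraction is optimal for a class of channels that includes all degraded ones.

Bob is \emph{less noisy} than Eve if $I(A;Y)\ge I(A;Z)$ whenever $A\leftrightarrow X_\cK\leftrightarrow(Y,Z)$ is a Markov chain. Here the joint law of $(A,X_\cK)$ is arbitrary. A point $R\in\cC$ is \emph{maximal} if no other point of $\cC$ is at least $R$ in every coordinate.

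\begin{thm}\label{boundary}
Let Bob be less noisy than Eve, let $R$ be a maximal point of $\cC$, and let $0<\alpha<1$. Then $R\in\cC_\alpha$ if and only if (\ref{single}) holds for some inputs that are independent given a finite $Q$.
\end{thm}

\begin{proof}
Sufficiency is part of Theorem \ref{main}. For necessity, take designs with constant $Q$ that satisfy (\ref{cond}) with $\delta\to0$. With $u$ ranging over the $b$ positions, put
\begin{equation*}
\tilde f(S)=\frac1b\sum_uI(X_{S,u};Y_u|X_{S^c,u}),\qquad\tilde g(S)=\frac1b\sum_uI(X_{S,u};Z_u).
\end{equation*}
The users are independent and the channel is memoryless, so
\begin{equation}
I(V_S;\bY|V_{S^c})\le I(\bX_S;\bY|\bX_{S^c})\le\sum_uI(X_{S,u};Y_u|X_{S^c,u}), \label{mac}
\end{equation}
and the same holds for Eve's outputs.

The vectors $(\tilde f,\tilde g)$ lie in the convex hull of a compact subset of a finite dimensional space. Along a subsequence, therefore, $\tilde f(S)\to I(X_S;Y|X_{S^c},Q)$ and $\tilde g(S)\to I(X_S;Z|Q)$ for some inputs that are independent given a finite $Q$. By (\ref{mac}), $R$ satisfies the upper bounds in (\ref{single}). These bounds define a polymatroid contained in $\cC$, and each of its points is dominated by one whose sum is $I(X_\cK;Y|Q)$ \cite{th}. As $R$ is maximal, $R(\cK)=I(X_\cK;Y|Q)$. Hence all the gaps tend to zero in
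\begin{equation}
R(\cK)-\delta\le\frac1bI(V;\bY)\le\frac1bI(\bX;\bY)\le\tilde f(\cK). \label{chain}
\end{equation}

We transfer this to Eve. If $(A,A')\leftrightarrow\bX\leftrightarrow(\bY,\bZ)$ is a Markov chain, telescoping gives
\begin{equation*}
I(A;\bY|A')-I(A;\bZ|A')=\sum_u\big[I(A;Y_u|A',Y_{1:u-1},Z_{u+1:b})-I(A;Z_u|A',Y_{1:u-1},Z_{u+1:b})\big]\ge0.
\end{equation*}
This holds for blocks of any length. It implies $I(\bX;\bZ|V)\le I(\bX;\bY|V)$. As in \cite{nw}, it also implies
\begin{equation*}
I(Z_u;Z_{1:u-1})\le I(Y_u;Z_{1:u-1})\le I(Y_u;Y_{1:u-1}).
\end{equation*}
The last two gaps in (\ref{chain}) equal $\frac1bI(\bX;\bY|V)$ and $\frac1b\sum_uI(Y_u;Y_{1:u-1})$. So the corresponding gaps for Eve also tend to zero, which means that $g(\cK)=\tilde g(\cK)-o(1)$. Using (\ref{mac}) for Eve and the set $S^c$,
\begin{equation*}
g(S)=g(\cK)-\frac1bI(V_{S^c};\bZ|V_S)\ge g(\cK)-\big(\tilde g(\cK)-\tilde g(S)\big)=\tilde g(S)-o(1).
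\end{equation*}
With (\ref{cond}), this gives the lower bounds in (\ref{single}).
\end{proof}

For example, let $Z$ be $Y$ erased independently with probability $e\in(0,1)$, and let $R\ne0$ be maximal. Any inputs that satisfy the upper bounds in (\ref{single}) have $R(S)\ge I(X_S;Y|Q)$, with equality for $S=\cK$. Since $I(X_S;Z|Q)=(1-e)I(X_S;Y|Q)$, we have $R\in\cC_\alpha$ exactly when $\alpha\le e$.

\section{Gaussian and Fading MAC-WT}
\label{s:fading}

We now consider the real channel
\begin{equation}
Y=\sum_iH_iX_i+\nu_B,\qquad Z=\sum_iG_iX_i+\nu_E,
\end{equation}
where the noises are standard Gaussian and independent of everything else. The gain vector $(H,G)$ has an arbitrary law and is i.i.d.\ over channel uses. This differs from \cite{ss}, where the gains are constant during a slot. Bob and Eve know the gains, and each input symbol may depend on the current gains. The expected energy of user $i$ in each slot is at most $nP_i$, with $P_i>0$.

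This is a memoryless channel whose inputs are maps from gains to real numbers, and whose outputs include the gains. Its region $\cC$ is the ergodic capacity region with power control \cite{th}. Designs are now required to have expected energy at most $bP_i$ for user $i$.

Theorems \ref{main} and \ref{zeroone} remain valid. Their proofs need finite alphabets only for $Q$ and the $V_i$, so we have only to check the power of the code. Repeating a design many times and appending an idle symbol makes its power constraints strict, with an arbitrarily small change in $f$ and $g$. The expected energy of a block given $(Q,V_i)$ takes finitely many values. By Hoeffding's inequality, we can add to the event in (P2) that the conditional expected energy in every slot is at most $n(P_i-\zeta)$, for some fixed $\zeta>0$. This quantity is always $O(n)$, so the constraint holds for large $n$.

The active users can now be listed. Call user $i$ \emph{strong} if
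\begin{equation}
\Pr\{|H_i|>|G_i|\}>0\quad\text{or}\quad\Pr\{H_iG_l\ne0,\ H_iG_l\ne H_lG_i\}>0\text{ for some }l. \label{strongu}
\end{equation}
For $i\ne l$, draw an arrow $i\to l$ if $\Pr\{H_iG_l\ne0\}>0$. Such an arrow means that user $l$ can sometimes jam Eve while Bob hears user $i$.

\begin{thm}\label{fading}
On this channel, user $i$ is active if and only if a directed path, possibly of length zero, leads from $i$ to a strong user. In particular, if $K\ge2$ and the gains have a joint density, then $\cC[N]=\cC$ for every window with $1\le N(k)=o(k)$.
\end{thm}

\begin{proof}
The power constraints do not affect activity, since a design of finite energy can be padded with idle symbols. For fixed inputs of finite support, the mutual informations below are continuous in the gains. So it suffices to prove a strict inequality at one point $(h,g)$ in the support of $(H,G)$. The users then transmit only in a small neighbourhood of this point.

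\textit{Strong users are active}: If $|h_i|>|g_i|$, a binary input from user $i$ alone suffices. Otherwise take a support point that satisfies the second condition in (\ref{strongu}). We may assume $g_i\ne0$. We align the two inputs at Eve, in the manner of \cite{hy}. Let $X_i=s\xi_i/g_i$ and $X_l=s\xi_l/g_l$, with $\xi_i,\xi_l$ independent and finitely supported. As $s\to\infty$,
\begin{equation*}
H(\xi_i|Y)\to H(\xi_i|\xi_i+r\xi_l),\qquad H(\xi_i|Z)\to H(\xi_i|\xi_i+\xi_l),\qquad r=\frac{h_lg_i}{h_ig_l}\ne1.
\end{equation*}
If $r\ne-1$, take both variables uniform on $\{0,1\}$. The limits are $0$ and $1/2$. If $r=-1$, take both uniform on $\{0,1,3\}$. The limits are $\frac13\log3$ and $\frac23$. In each case Bob's limit is smaller, so $V_i=\xi_i$ shows that $i$ is active.

\textit{If $i\to l$ and $l$ is active, then $i$ is active}: Take a support point with $h_ig_l\ne0$. If $g_i=0$, then $i$ is strong. Otherwise use the inputs above with uniform bits. As $s\to\infty$, we have $I(\xi_i;Y|\xi_l)\to1$ and $I(\xi_i;Z)\to1/2$ at this point. So one channel use can achieve $I(\xi_i;Y|\xi_l)>I(\xi_i;Z)$.

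Since $l$ is active, Theorem \ref{main} applies, for small $\alpha$, to some rate vector with only $R_l$ positive. It gives a finite transmission, with outputs $\bY',\bZ'$, that carries the bit $\xi_l$ with $H(\xi_l|\bY')$ and $I(\xi_l;\bZ')$ as small as we wish. Run it before the single channel use, independently of $\xi_i$. Then
\begin{equation*}
I(\xi_i;\bY',Y)\ge I(\xi_i;Y|\xi_l)-H(\xi_l|\bY'),\qquad I(\xi_i;\bZ',Z)\le I(\xi_i;Z)+I(\xi_l;\bZ').
\end{equation*}
The second bound uses the Markov chain $\bZ'\leftrightarrow\xi_l\leftrightarrow(\xi_i,Z)$. Hence $i$ is active.

\textit{Converse}: Let $J$ be the set of users reachable from $i$, including $i$, and suppose that none of them is strong. The following holds almost surely whenever $H_l\ne0$ for some $l\in J$. No arrow leaves $J$, so $G_{J^c}=0$. No user in $J$ is strong, so $G_l\ne0$ and $H_J=\tau G_J$, where $\tau=H_l/G_l\in[-1,1]$.

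Give Bob the inputs of the users outside $J$. They are independent of $V_i$ and of the inputs in $J$, so his useful observation is $\sum_{l\in J}H_lX_l+\nu_B$ together with the gains. Eve can simulate it. She uses fresh noise when $H_J=0$, and otherwise adds noise of variance $1-\tau^2$ to $\tau Z$. Thus $I(V_i;\bY)\le I(V_i;\bZ)$ for every design with constant $Q$.

Finally, if $K\ge2$ and the gains have a joint density, every user is strong, and Theorem \ref{zeroone} applies.
\end{proof}

So in this model the assumption $\Pr\{|H_i|>|G_i|\}>0$, made in \cite{ss}, is not needed. Every gain of Eve may always exceed every gain of Bob. For constant gains and a degraded Eve we can also compute the longest window.

\begin{thm}\label{gauss}
Let $H_i=1$ and $G_i=\tau\in(0,1)$ for all $i$, and put $\psi(x)=\frac12\log(1+x)$. Let $R\in\cC$ attain the sum capacity $\psi(P(\cK))$, and let $0<\alpha<1$. Then $R\in\cC_\alpha$ if and only if
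\begin{equation}
\psi\big(\tau^2P(\cK)\big)-\psi\big(\tau^2P(S^c)\big)\le(1-\alpha)R(S)\qquad\text{for all }S\subseteq\cK. \label{gform}
\end{equation}
\end{thm}

\begin{proof}
Let $V_i=X_i$ be a sum of many independent uniform signs, scaled to power $P_i$. By lower semicontinuity of mutual information and the Gaussian upper bound, $I(X_S;Y|X_{S^c})\to\psi(P(S))$ and $I(X_S;Z|X_{S^c})\to\psi(\tau^2P(S))$. Hence $g(S)$ tends to the left side of (\ref{gform}), and Theorem \ref{main} gives sufficiency.

Conversely, take a design with constant $Q$ that satisfies (\ref{cond}). Degradedness and the entropy power inequality give, as in \cite{lh},
\begin{equation*}
I(V;\bY)-I(V;\bZ)\le I(\bX;\bY)-I(\bX;\bZ)\le b\big[\psi(P(\cK))-\psi(\tau^2P(\cK))\big].
\end{equation*}
So $g(\cK)\ge\psi(\tau^2P(\cK))-\delta$. By (\ref{mac}) for Eve, $I(V_{S^c};\bZ|V_S)\le b\,\psi(\tau^2P(S^c))$. Therefore $g(S)+\delta$ is at least the left side of (\ref{gform}). Now let $\delta\to0$ in (\ref{cond}).
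\end{proof}

For two users with $P_1=P_2=10$, $\tau^2=0.1$ and equal rates at the sum capacity, the largest fraction is $1-\log3/\log21\approx0.64$.

\section{Conclusions}
\label{s:concl}

We characterized the rates at which a linearly growing window of independent uniform messages can be kept secret on a slotted MAC-WT. At these rates one causal code protects each $(k,\alpha)$-secret, for all large $k$ up to an exponential horizon. The characterization is multi-letter in general. It is single-letter at the maximal points of the Shannon region when Bob is less noisy than Eve. For nonempty sublinear windows, the only loss is that of the users with no secrecy rate at all, and we identified them for i.i.d.\ fading known at all terminals. Our codes come from random selection, and we make no claim about their complexity.

\appendix[Lemmas for the Main Theorem]

We use the notation of the proof of Theorem \ref{main}. After Lemma \ref{l:code} the code is fixed, and $F$ is a $(k,\alpha)$-secret.

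\begin{lem}\label{l:code}
There is $\beta\in(0,1]$ such that, for all large $n$, with $\epsilon=2^{-\beta n}$ and $T\le2^{\beta n}$, some maps $\varphi_t^{(i)}$ satisfy (P1)--(P3).
\end{lem}

\begin{proof}
Draw all values of all the maps independently, those of $\varphi_t^{(i)}$ from $\pi_i$. Given the true $U_{1:t-1}$, the codebooks of slot $t$ are ordinary random MAC codebooks. By the first inequality in (\ref{slack}) and the random coding bound for the MAC \cite{gallager}, the average probability that the first error occurs in slot $t$ is exponentially small in $n$.

Averaged over the maps, $\bV_t$ has law $\pi$. Then $\log p_S(\bZ_t|\bV_t^{(S)})$ is a sum of independent terms, with total mean $ng(S)+o(n)$. The terms have finitely many different laws, and each is bounded above and has finite mean. By the second inequality in (\ref{slack}) and the Chernoff bound, the sum exceeds $na(S)-1$ with exponentially small probability.

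Let $2^{-\beta_0n}$ bound all these probabilities for large $n$. Choose $0<\beta\le\min(1,\beta_0/3)$ such that $d_i\ge4\beta n$ for all $i$ and large $n$. By Markov's inequality, the maps violate (P1) or (P2) with probability at most $2^KT2^{-\beta_0n}/\epsilon$, which tends to zero.

For (P3), fix $i$, $t$ and $B$. By Hoeffding's inequality, a given $u$ satisfies the inequality in (P3) with probability at most $\exp(-2\epsilon^22^{d_i})$. These events are independent for different $u$. Put $M=2^{cn}$. There are at most $2^M$ sets $B$ and at most $2^{T(m_i+d_i)}$ values $u$. So (P3) fails for this $i$ and $t$ with probability at most
\begin{equation*}
\Big(2\cdot2^{T(m_i+d_i)}\exp(-2\epsilon^22^{d_i})\Big)^M.
\end{equation*}
Here $\epsilon^22^{d_i}\ge2^{2\beta n}$, while $T(m_i+d_i)=O(n2^{\beta n})$. The sum of these bounds over $i$ and $t\le T$ tends to zero.
\end{proof}

The next lemma applies the known passage from samplers to extractors \cite{z} to one user after another. The histories of the users may be dependent given $E$.

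\begin{lem}\label{l:ext}
Let $1\le t\le T$ and $J\subseteq\cK$. Let $E$ be a random variable such that $D_t^{(J)}$ is independent of $(E,U_{1:t-1}^{(J)},W_t^{(J)})$. Then almost surely
\begin{equation*}
\TV\big(P_{\bV_t^{(J)}|E},\pi_J\big)\le\sum_{i\in J}\Big(2\epsilon+\Pr\big\{P(U_{1:t-1}^{(i)}|E)>2^{-(2c+1)n}\,\big|\,E\big\}\Big).
\end{equation*}
\end{lem}

\begin{proof}
Condition on $E$ throughout. Fix $i\in J$, put $A=(U_{1:t-1}^{(i)},W_t^{(i)})$, and let $\Gamma$ be the tuple of the $\bV_t^{(l)}$ with $l\in J$ and $l<i$. Then $\Gamma$ takes at most $2^{cn}$ values, and $D_t^{(i)}$ is independent of $(A,\Gamma)$.

Choose any set $B_w\subseteq\mathcal V_i$ for each value $w$ of $\Gamma$. Let $\mathcal B$ be the union, over $w$, of the exceptional values $u$ for $B_w$ in (P3). Then $|\mathcal B|\le2^{2cn}$, and
\begin{equation*}
\Pr\{\bV_t^{(i)}\in B_\Gamma\}-\EE\,\pi_i(B_\Gamma)\le\epsilon+\Pr\{A\in\mathcal B\}.
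\end{equation*}
The values in $\mathcal B$ of probability at most $2^{-(2c+1)n}$ have total probability at most $2^{-n}\le\epsilon$. If a value of $A$ has a larger probability, so does its component $U_{1:t-1}^{(i)}$. Maximizing over the sets $B_w$ shows that $\TV(P_{\Gamma,\bV_t^{(i)}},P_\Gamma\times\pi_i)$ is at most the $i$th summand. The triangle inequality over $i\in J$ completes the proof.
\end{proof}

\begin{lem}\label{l:post}
Let $S\subseteq\cK$, $i\notin S$ and $0\le t\le T$. With probability at least $1-2\epsilon$,
\begin{equation}
\log P\big(U_{1:t}^{(i)}\big|F,U^{(S)},\bZ_{1:t}\big)\le2n-tn(a_i+\sigma)+L_{S\cup\{i\}}(t)-L_S(t). \label{post}
\end{equation}
\end{lem}

\begin{proof}
Fix $U^{(\cK\setminus\{i\})}$ and $U^{(i)}_{t+1:T}$. Then $U_{1:t}^{(i)}$ is uniform on $2^{t(m_i+d_i)}$ values. By Definition \ref{secret}, $F$ takes at most $2^{\ell m_i}$ values, where
\begin{equation*}
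\ell=\min\big\{\lfloor\alpha k\rfloor,\ \max(0,\,t-k+\lfloor\alpha k\rfloor)\big\}\le\alpha t.
\end{equation*}
For the inequality, use the first term when $t\ge k$ and the second when $t\le k$. So $U_{1:t}^{(i)}$ can be guessed from $F$ and the fixed variables with probability at most $2^{-t((1-\alpha)m_i+d_i)}$. Guessing from $(F,U^{(S)})$ alone is no easier. By (\ref{slack}),
\begin{equation*}
\EE\,P\big(U_{1:t}^{(i)}\big|F,U^{(S)}\big)\le2^{-tn(a_i+\sigma)}.
\end{equation*}
Bayes' rule gives
\begin{equation*}
P\big(U_{1:t}^{(i)}\big|F,U^{(S)},\bZ_{1:t}\big)=P\big(U_{1:t}^{(i)}\big|F,U^{(S)}\big)\cdot\frac{p(\bZ_{1:t}|F,U^{(S)},U_{1:t}^{(i)})}{p(\bZ_{1:t}|F,U^{(S\cup\{i\})})}\cdot2^{L_{S\cup\{i\}}(t)-L_S(t)}.
\end{equation*}
Given $(F,U^{(S\cup\{i\})})$, the denominator of the middle factor is the true density of $\bZ_{1:t}$, and the numerator is a fixed probability density. So this factor has mean at most one. By Markov's inequality, each of the first two factors exceeds $2^n$ times the bound on its mean with probability at most $2^{-n}\le\epsilon$.
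\end{proof}

\begin{lem}\label{l:lik}
For every nonempty $S\subseteq\cK$, except with probability $\epsilon_{|S|}=(11KT)^{K-|S|}\epsilon$,
\begin{equation}
L_S(t)\le n\big(t\,a(S)+(K-|S|)\Lambda\big)\qquad\text{for all }0\le t\le T. \label{lik}
\end{equation}
\end{lem}

\begin{proof}
We use downward induction on $|S|$. For $S=\cK$ we have $L_\cK(t)=\sum_{s\le t}\log p_\cK(\bZ_s|\bV_s)$, and the claim follows from (P2).

Let $S$ be a nonempty proper subset, and assume the claim for larger sets. For $1\le t\le T$, put $E_t=(F,U^{(S)},\bZ_{1:t-1})$. The conditional density of $\bZ_t$ given $E_t$ is a mixture of the densities $p_\cK(\cdot|v)$. So by (\ref{bounded}),
\begin{equation}
L_S(t)-L_S(t-1)=\log p(\bZ_t|E_t)\le cn. \label{incr}
\end{equation}
Call slot $t$ \emph{critical} if
\begin{equation*}
L_S(t-1)>n\big((t-1)a(S)+(K-|S|)\Lambda-c\big).
\end{equation*}
This event is determined by $E_t$. By (\ref{incr}), the bound (\ref{lik}) can fail only in a critical slot. We show that in such a slot the users outside $S$ act almost as independent noise.

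Let $i\notin S$. Suppose that slot $t$ is critical, that (\ref{post}) holds at time $t-1$, and that (\ref{lik}) holds for $S\cup\{i\}$. Combining the three inequalities gives
\begin{equation*}
\log P\big(U_{1:t-1}^{(i)}\big|E_t\big)\le n(2+c-\Lambda)=-(2c+1)n.
\end{equation*}
Put $\Delta_t=\TV(P_{\bV_t^{(S^c)}|E_t},\pi_{S^c})$. Since $F$ depends only on messages, Lemma \ref{l:ext} applies with $J=S^c$ and $E=E_t$. Together with Lemma \ref{l:post} and the induction hypothesis, it gives
\begin{equation}
\EE\big[\Delta_t\,\mathbf 1\{t\text{ is critical}\}\big]\le K(4\epsilon+\epsilon_{|S|+1}). \label{crit}
\end{equation}

The codewords $\bV_t^{(S)}$ are determined by $E_t$. Hence the laws with densities $p(\cdot|E_t)$ and $p_S(\cdot|\bV_t^{(S)})$ are within $\Delta_t$ in total variation. On the set where the first density exceeds twice the second, their difference is at least half the first. Therefore
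\begin{equation}
\Pr\big\{p(\bZ_t|E_t)>2p_S(\bZ_t|\bV_t^{(S)})\,\big|\,E_t\big\}\le2\Delta_t. \label{twice}
\end{equation}
Suppose that the event in (P2) holds, and that the event in (\ref{twice}) occurs in no critical slot. Then the increment (\ref{incr}) is at most $na(S)$ in every critical slot. As (\ref{lik}) holds at $t=0$, it cannot have a first failure. By (P2), (\ref{crit}) and (\ref{twice}), the probability that (\ref{lik}) fails is at most
\begin{equation*}
\epsilon+2KT(4\epsilon+\epsilon_{|S|+1})\le11KT\,\epsilon_{|S|+1}=\epsilon_{|S|}.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{ty} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
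\bibitem{ya} M. H. Yassaee and M. R. Aref, ``Multiple access wiretap channels with strong secrecy,'' in \emph{Proc. IEEE Information Theory Workshop}, 2010.
\bibitem{hy} X. He and A. Yener, ``Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels,'' arXiv:0907.5388.
\bibitem{xwc} H. Xu, K.-K. Wong, and G. Caire, ``A new achievable region of the $K$-user MAC wiretap channel with confidential and open messages under strong secrecy,'' arXiv:2407.02442.
\bibitem{kyo} D. Kobayashi, H. Yamamoto, and T. Ogawa, ``Secure multiplex coding to attain the channel capacity in wiretap channels,'' arXiv:cs/0509047.
\bibitem{hm} M. Hayashi and R. Matsumoto, ``Secure multiplex coding with dependent and non-uniform multiple messages,'' arXiv:1202.1332.
\bibitem{rw} A. Russell and H. Wang, ``How to fool an unbounded adversary with a short key,'' in \emph{Proc. EUROCRYPT}, 2002.
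\bibitem{ds} Y. Dodis and A. Smith, ``Entropic security and the encryption of high entropy messages,'' in \emph{Proc. Theory of Cryptography Conference}, 2005.
\bibitem{le} C. T. Li and A. El Gamal, ``Maximal correlation secrecy,'' arXiv:1412.5374.
\bibitem{ss14} S. M. Shah and V. Sharma, ``Achieving Shannon capacity region as secrecy rate region in a multiple access wiretap channel,'' in \emph{Proc. IEEE WCNC}, 2015, arXiv:1410.8794.
\bibitem{ss} S. M. Shah and V. Sharma, ``Enhancing secrecy rate region for recent messages for a slotted multiple access wiretap channel to Shannon capacity region,'' arXiv:1505.02085.
\bibitem{ss20} S. M. Shah and V. Sharma, ``Enhancing secrecy rates in a wiretap channel,'' \emph{Digital Communications and Networks}, vol. 6, pp. 129--135, 2020.
\bibitem{nz} N. Nisan and D. Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, vol. 52, 1996.
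\bibitem{sc} R. Sultana and R. A. Chou, ``Multiple access channel resolvability codes from source resolvability codes,'' arXiv:2103.10430.
\bibitem{th} D. N. C. Tse and S. V. Hanly, ``Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{nw} C. Nair and Z. V. Wang, ``The capacity region of the three receiver less noisy broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{lh} S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{gallager} R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{z} D. Zuckerman, ``Randomness-optimal oblivious sampling,'' \emph{Random Structures and Algorithms}, vol. 11, 1997.
\end{thebibliography}
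\end{document}
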